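# Random Laplace Feature Maps on Arbitrary Semigroups: How Many Features Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplace features approximate a kernel on an abelian semigroup by sampling semicharacters. Existing uniform guarantees grow with the number of coordinates of the input. We determine the expected uniform error of $s$ independent features, in the worst case over bounded normalized kernels, for every abelian semigroup and every $s$, up to absolute constants. The answer depends on the statistical dimension of certain nonnegative cones and on one algebraic parameter. For Laplace transforms on a proper cone with a logarithmically homogeneous self-concordant barrier of parameter $\nu$, we show that $O(\nu/\epsilon^2)$ features suffice on the entire cone. For $n\times n$ positive semidefinite matrices the worst-case count is $\Theta(n/\epsilon^2)$, whereas counting coordinates gives $O(n^2/\epsilon^2)$. We also prove a dichotomy: on each abelian semigroup, either random Laplace features converge at a polynomial rate for all bounded kernels, or no feature dimension suffices to approximate all normalized kernels to a fixed accuracy, whatever feature maps are used.

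## 1. Introduction

An explicit feature map replaces a kernel $k$ by an inner product,
$$k(x,z)\approx\langle\hat\Psi(x),\hat\Psi(z)\rangle_{\mathbb R^s},$$
so that a nonlinear model can be trained by linear methods. The cost is governed by $s$. Rahimi and Recht [12] built such maps by sampling characters of the group $\mathbb R^d$. Yang, Sindhwani, Fan, Avron and Mahoney [17] argued that the features should match the algebraic structure of the data. For histograms, which form the semigroup $\mathbb R^d_+$, they proposed the random Laplace features $e^{-\langle x,w\rangle}$.

Their analysis gives $s=O(d\epsilon^{-2})$ up to a logarithm. It assumes a bounded domain, a product sampling density and a moment condition. Classical Vapnik–Chervonenkis (VC) theory removes these assumptions and the logarithm, because each feature is a monotone function of a linear form. It gives $O(N/\epsilon^2)$ features on any cone in $\mathbb R^N$, the best general bound we know of. Fourier features behave differently: for the Gaussian kernel they do not converge uniformly on the whole space [16].

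Histograms are only one kind of data that can be added. Others are second-moment descriptors, measures [5], and sets under union. For these, a count of coordinates may be wasteful, infinite or meaningless. We ask which property of the semigroup decides the number of features. Our contributions are as follows.

- We give a formula for the worst-case error of independent features on every abelian semigroup, exact up to absolute constants (Theorem 4).
- On proper cones we bound the number of features by the barrier parameter from interior-point theory (Theorem 5 and Table 1). There is no boundedness or moment assumption. We also bound the relative error of kernel values above a prescribed threshold.
- We show that the worst-case error either decays polynomially or does not decay at all. In the second case every other kind of feature map fails too (Theorem 7).

| Cone | VC bound | This paper |
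|---|---|---|
| $\mathbb R^d_+$ | $O(d/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| $n\times n$ positive semidefinite matrices | $O(n^2/\epsilon^2)$ | $\Theta(n/\epsilon^2)$ |
| Lorentz cone in $\mathbb R^N$ | $O(N/\epsilon^2)$ | $\Theta(1/\epsilon^2)$ |
| Proper cone in $\mathbb R^N$ with barrier parameter $\nu$ | $O(N/\epsilon^2)$ | $O(\nu/\epsilon^2)$ |

*Table 1. Independent features needed for expected uniform error $\epsilon$, in the worst case over Laplace transforms of probability measures, for $\epsilon$ below an absolute constant.*

Barrier parameters also bound the size of sparsifiers for sums of cone elements; see Saunderson [15] and, for later progress, Friedland [6]. There one selects and reweights terms to preserve a linear sum. Here the samples are independent and unweighted, and the function to be preserved is nonlinear. The main difficulty is that the numbers $\langle x,w_i\rangle$ can have arbitrarily different scales, and the indices $i$ that matter change with $x$.

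## 2. Semigroup Kernels and Their Shadows

Let $(S,+)$ be an abelian semigroup with identity $0$. A *semicharacter* is a map $\rho:S\to[-1,1]$ with $\rho(0)=1$ and $\rho(x+z)=\rho(x)\rho(z)$. Write $\hat S$ for the set of semicharacters, with the topology of pointwise convergence. A *kernel* will mean a bounded positive definite function $k(x,z)=\phi(x+z)$ with $\phi(0)=1$.

**Theorem 1** (see Berg et al. [3]). *The kernels on $S$ are exactly the functions $k(x,z)=\int\rho(x)\rho(z)\,d\mu(\rho)$, where $\mu$ is a Radon probability measure on $\hat S$.*

In this generality the algorithm of [17] reads as follows.

> **Algorithm 1.** Draw $\rho_1,\dots,\rho_s$ independently from $\mu$, and return $\hat\Psi(x)=s^{-1/2}(\rho_1(x),\dots,\rho_s(x))$.

Put $\hat k(x,z)=\langle\hat\Psi(x),\hat\Psi(z)\rangle$ and
$$\mathcal E_s(S)=\sup_k\ \mathbb E\sup_{x,z\in S}|\hat k(x,z)-k(x,z)|=\sup_\mu\ \mathbb E\sup_{x\in S}\Big|\frac1s\sum_{i=1}^s\rho_i(x)-\phi(x)\Big|.$$
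An expected supremum means the supremum of the expected maxima over finite subsets. For continuous features on a separable domain this is the ordinary expectation.

Throughout, $g$ is a standard Gaussian vector, $|x|$ is the Euclidean norm, and $c,C$ are positive absolute constants. The *statistical dimension* [2] of a convex cone $K$ is
$$\delta(K)=\mathbb E|\Pi_Kg|^2=\mathbb E\sup_{y\in K}\big(2\langle g,y\rangle-|y|^2\big),$$
where $\Pi_K$ is the projection onto the closure of $K$.

**Definition 2** (Shadows). The *shadow* of $\rho_1,\dots,\rho_s\in\hat S$ is the closed convex cone in $\mathbb R^s_+$ generated by the vectors $(-\log|\rho_i(x)|)_{i\le s}$, where $x$ ranges over the elements at which no $\rho_i$ vanishes. Let $\delta_s(S)$ be the supremum of the statistical dimensions of these cones.

Appending the constant semicharacter shows that $\delta_s$ is nondecreasing in $s$. Shadows ignore signs and zeros, which the next parameter accounts for.

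**Definition 3** (Breadth). The *breadth* $b(S)$ is the supremum of all $n$ for which there are $\rho_1,\dots,\rho_n\in\hat S$ and $x_1,\dots,x_n\in S$ such that $\rho_i(x_j)=1$ exactly when $i\ne j$.

## 3. Uniform Convergence of Random Laplace Features

All proofs are in Appendix A.

**Theorem 4.** *Let $D_s(S)=\max\{\delta_s(S),\min(b(S),s)\}$. For every abelian semigroup $S$ with identity and every $s\ge1$,*
$$c\sqrt{D_s(S)/s}\ \le\ \mathcal E_s(S)\ \le\ C\sqrt{D_s(S)/s}.$$

Thus the nonlinear error, taken over all scales at once, is determined by the breadth and by Euclidean projections onto convex cones.

Now let $\Gamma\subset\mathbb R^N$ be a proper cone (closed, convex, pointed, with nonempty interior), and let $\Gamma^*$ be its dual. A *$\nu$-barrier* for $\Gamma$ is a standard self-concordant barrier $F$ with $F(tx)=F(x)-\nu\log t$; necessarily $\nu\ge1$ [10].

**Theorem 5.** *Suppose that $\Gamma$ has a $\nu$-barrier. Let $\mu$ be any probability measure on $\Gamma^*$, let $k(x,z)=\int e^{-\langle x+z,w\rangle}d\mu(w)$, and let $\hat k$ be given by Algorithm 1.*

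*(a) We have $\ \mathbb E\sup_{x,z\in\Gamma}|\hat k(x,z)-k(x,z)|\le C\sqrt{\nu/s}$.*

*(b) If $\epsilon,p\in(0,1]$ and $s\ge C\nu\log(e/p)/(\epsilon^2p)$, then with probability at least $0.9$,*
$$|\hat k(x,z)-k(x,z)|\le\epsilon\,\big(k(x,z)+p\big)\qquad\text{for all }x,z\in\Gamma.$$

*(c) If $x_1,\dots,x_r\in\Gamma$ and $w_1,\dots,w_r\in\Gamma^*$ satisfy $\langle x_j,w_i\rangle=\mathbf 1[i=j]$, then for some $\mu$ the expectation in (a) is at least $c\sqrt{\min(r,s)/s}$.*

By the bounded differences inequality, (a) implies that $O((\nu+\log(1/\eta))/\epsilon^2)$ features give error $\epsilon$ with probability $1-\eta$. The barrier enters through the following lemma.

**Lemma 6.** *If $\Gamma$ has a $\nu$-barrier and the rows of a matrix $W$ lie in $\Gamma^*$, then $\delta(W\Gamma)\le4\nu$.*

The condition on the rows is essential. The semidefinite cone itself has statistical dimension $n(n+1)/4$, yet each of its linear images inside an orthant has statistical dimension at most $4n$.

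**Theorem 7.** *There is an absolute $c_0>0$ such that every abelian semigroup $S$ with identity satisfies exactly one of the following.*

*(i) $\mathcal E_s(S)=O(s^{-\alpha})$ for some $\alpha>0$. Both $\alpha$ and the implied constant may depend on $S$.*

*(ii) $\mathcal E_s(S)\ge c_0$ for all $s$. Moreover, for every $m$ there is a kernel on $S$ that no map $\Psi:S\to\mathbb R^m$ approximates uniformly within $c_0$.*

## 4. Analysis of Specific Kernels

### 4.1. Covariance descriptors

The cone of $n\times n$ positive semidefinite matrices has the $n$-barrier $-\log\det$. The matrices $e_ie_i^T$ satisfy Theorem 5(c) with $r=n$. The worst-case feature count is therefore $\Theta(n/\epsilon^2)$. For fixed $\epsilon$ and large $n$, the feature vector is shorter than the input. The upper bound applies to
$$k(X,Z)=\det(I+X+Z)^{-\beta}$$
whenever $2\beta$ is a positive integer or $2\beta>n-1$, with $\mu$ a Wishart law.

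### 4.2. Histograms and other cones

The orthant has the $d$-barrier $-\sum_j\log x_j$. This recovers the VC bound for both kernels of [17].

Kernels that use the geometry of the codebook can be cheaper. If the $d$ bins have codewords $a_j\in\mathbb R^n$, consider
$$k(x,z)=\det\Big(I+\sum_{j=1}^d(x_j+z_j)a_ja_j^T\Big)^{-\beta},$$
with $\beta$ as above. This is an uncentered form of the inverse generalized variance kernel of [5]. By Section 4.1, $O(n/\epsilon^2)$ features suffice on all of $\mathbb R^d_+$, for any $d$.

The Lorentz cone has a $2$-barrier in every dimension, which gives the third row of Table 1.

### 4.3. Gaussian sums with a free bandwidth matrix

Let $P$ be any distribution on $\mathbb R^n$. One sample of size $O(n/\epsilon^2)$ estimates
$$\int e^{-(a-u)^TM(a-u)}\,dP(a)$$
with expected uniform error $\epsilon$ over all centers $u$ and all $M\succeq0$. To see this, apply Theorem 5(a) to matrices of order $n+1$, with $w=(a,1)(a,1)^T$ and $x=[I,-u]^TM[I,-u]$.

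## 5. Conclusions

The worst-case number of random Laplace features is determined by the shadows and the breadth of the semigroup, and it can be far below the bound given by counting coordinates. The sharp bounds concern independent sampling and the worst kernel. A particular kernel or an optimized feature map may need fewer features. We leave open which exponents can occur in Theorem 7(i).

## A. Technical Details

For a convex cone $K\subset\mathbb R^n_+$, let $\Delta(K)$ be the supremum of $\delta(\Lambda K)$ over nonnegative diagonal matrices $\Lambda$. Rescaling or deleting coordinates does not increase $\Delta(K)$. Neither does repeating coordinates, which is a rescaling followed by an isometric embedding. If $K$ is a shadow of $s$ semicharacters, then $\Delta(K)\le\delta_s(S)$, because $|\rho|^t$ (for $t>0$) and $\mathbf 1[\rho\ne0]$ are semicharacters.

Since $\langle g,y\rangle\le|\Pi_Kg|\,|y|$ on $K$, every random $X\in K$, however it is coupled with $g$, satisfies
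$$\mathbb E\langle g,X\rangle\le\sqrt{\delta(K)\,\mathbb E|X|^2}.\tag{1}$$

We write $\sigma_i$ for independent random signs and $I(\cdot\,;\cdot)$ for mutual information. A *message* is a random variable generated from $X$, earlier messages and fresh independent randomness. We use symmetrization, Gaussian concentration, and the bound of Rademacher averages by $\sqrt{\pi/2}$ times Gaussian averages [8].

### A.1. A contraction principle for all scales

In this subsection $K\subset\mathbb R^n_+$ is a convex cone, $\Delta\ge\max(1,\Delta(K))$, and $X$ is a finitely supported random vector in $K$. For an interval $Q=[\alpha,\beta]$, put $Q^\gamma=[\alpha-\gamma,\beta+\gamma]\cap[0,\infty)$.

**Proposition 8.** *Let $h:[0,\infty)\to[-1,1]$ be $1$-Lipschitz and vanish outside a closed interval $Q\subset[0,2]$. Suppose that $\mathbb E|\{i:X_i\in Q^{1/4}\}|\le pn$, where $0<p\le1$. Then, for every coupling of $X$ and $g$,*
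$$\mathbb E\sum_ig_ih(X_i)\le C\sqrt{\Delta\,np\log(e/p)}.$$

The usual contraction principle would need control of $\mathbb E|X|^2$, which we lack. We will split the relevant coordinates into sets on which $X$ has bounded mean square. These sets will reveal so little about $X$ that they can be treated almost as fixed.

**Lemma 9.** *For each $\kappa>0$ there is a message $Y$ with $I(X;Y)\le\kappa$ and*
$$\sum_i\mathbb E\operatorname{Var}(X_i\mid Y)\le\frac{3\Delta}{\kappa}\sum_i\|X_i\|_{L_1}\|X_i\|_{L_2}.$$

*Proof.* Put $G^2=3\Delta\sum_i\|X_i\|_{L_1}\|X_i\|_{L_2}$. We may assume $G>0$. Let
$$\mathcal Tf(g)=\mathbb E_{g'}f\big(g/\sqrt3+\sqrt{2/3}\,g'\big),$$
where $g'$ is an independent copy of $g$. By Nelson's hypercontractive inequality, $\mathcal T$ is a contraction from $L_{4/3}$ to $L_2$, and from $L_2$ to $L_4$.

Couple any copy $X'$ of $X$ with $g$, and put $\xi(g)=\mathbb E[X'\mid g]$. By convexity, $\mathcal T\xi$ takes values in $K$. Thus (1) and Hölder's inequality give
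$$\mathbb E\langle g,X'\rangle=\sqrt3\,\mathbb E\langle g,\mathcal T\xi\rangle\le\Big(3\Delta\sum_i\|X_i\|_{L_{4/3}}^2\Big)^{1/2}\le G.\tag{2}$$

The rest is a familiar information-theoretic form of Sudakov minoration. Let $Y_\tau=\tau X+g$, with $g$ independent of $X$, and put $v(\tau)=\sum_i\mathbb E\operatorname{Var}(X_i\mid Y_\tau)$. Differentiating Bayes' formula gives
$$\partial_{y_i}\mathbb E[X_i\mid Y_\tau=y]=\tau\operatorname{Var}(X_i\mid Y_\tau=y).$$
Gaussian integration by parts then yields $\tau v(\tau)=\mathbb E\langle g,\mathbb E[X\mid Y_\tau]\rangle$. This is at most $G$, by (2) with $X'$ drawn from the posterior given $Y_\tau$.

The identity $\frac d{d\tau}I(X;Y_\tau)=\tau v(\tau)$ of [7] now gives $I(X;Y_\tau)\le\tau G$. Take $\tau=\kappa/G$. ∎

**Lemma 10.** *Suppose that $\mathbb EX_i\le1$ for all $i$. There are a message $Y$ with $I(X;Y)\le\Delta$ and functions $u_i=u_i(Y)\ge1$ such that*
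$$\mathbb Eu_i\le3,\qquad\sum_i\mathbb E(X_i/u_i)^2\le2500\,n.$$

*Proof.* By downward induction on $j$ we construct messages $Y_j$ and $Y_j$-measurable vectors $u^j$ with
$$\mathbb E[X_i\mid Y_j]\le2^ju^j_i,\qquad\sum_i\mathbb E(X_i/u_i^j)^2\le2500\cdot16^jn.\tag{3}$$
For large $j$, take $Y_j$ constant and $u^j=\mathbf 1$.

Suppose that (3) holds for some $j\ge1$. Conditionally on $Y_j$, the vector $Z=(X_i/u_i^j)_i$ lies in a fixed rescaling of $K$. Apply Lemma 9 to its conditional law with $\kappa=\Delta2^{-j}$, and append the new message to $Y_j$ to form $Y_{j-1}$. By (3) and Cauchy–Schwarz,
$$\sum_i\mathbb E\operatorname{Var}(Z_i\mid Y_{j-1})\le3\cdot4^j\,\mathbb E\sum_i\big(\mathbb E[Z_i^2\mid Y_j]\big)^{1/2}\le150\cdot16^jn.$$
Set $u^{j-1}=u^j+2^{-(j-1)}\mathbb E[X\mid Y_{j-1}]$. The first condition in (3) then holds at $j-1$. Splitting each conditional second moment into squared mean and variance gives
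$$\sum_i\mathbb E(X_i/u_i^{j-1})^2\le4^{j-1}n+2400\cdot16^{j-1}n,$$
which proves the second.

Take $Y=Y_0$ and $u=u^0$. The chain rule gives $I(X;Y)\le\Delta\sum_{j\ge1}2^{-j}$, and $\mathbb Eu_i\le1+\sum_{j\ge0}2^{-j}$. ∎

We next use the theorem of Mendelson and Vershynin [9]. A function class *$\eta$-shatters* a set $T$ if there are levels $r_i$ such that, for every $\zeta\in\{\pm1\}^T$, some $f$ in the class satisfies $\zeta_i(f(i)-r_i)\ge\eta$ on $T$. Let $\operatorname{fat}(\eta)$ be the largest size of such a set. For a class bounded by $1$, any probability measure, and $0<t<1$, their theorem bounds the $L_2$ covering number at radius $t$ by $(2/t)^{C\operatorname{fat}(ct)}$.

**Lemma 11.** *Let $Q=[\alpha,\beta]\subset[0,3]$ and $0<\gamma\le1$. Let $A$ consist of $m=\lceil C\Delta/\gamma^2\rceil$ independent samples from a distribution $\pi$ on the coordinates. Then, with $\sup\emptyset=0$,*
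$$\mathbb E\sup\big\{\pi(i:y_i\notin Q^\gamma)\ :\ y\in K,\ y_a\in Q\text{ for all }a\in A\big\}\le1/16.$$

*Proof.* Let $\psi(t)$ be either $\min(1,(t-\beta)_+/\gamma)$ or $\min(1,(\alpha-t)_+/\gamma)$. It is monotone, $\gamma^{-1}$-Lipschitz, and constant on $[4,\infty)$.

Suppose that the class $\{i\mapsto\psi(y_i):y\in K\}$ $\eta$-shatters $T$. Then there are $a_i,b_i\in[0,4]$ with $b_i-a_i\ge2\eta\gamma$ such that every choice of the conditions $y_i\le a_i$ or $y_i\ge b_i$, for $i\in T$, is realized in $K$. The convex hull of these realizations, restricted to $T$, contains the box $\prod_{i\in T}[a_i,b_i]$. Otherwise some linear form would be larger at a point of the box than at every realization, and the realization matching the signs of its coefficients contradicts this.

Apply (1) to the corner of the box selected by the signs of $g$. This gives $2\eta\gamma|T|/\sqrt{2\pi}\le4\sqrt{\Delta|T|}$. Hence $\operatorname{fat}(\eta)\le C\Delta/(\eta\gamma)^2$.

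By symmetrization and the covering theorem at radius $1/128$, the expected uniform deviation between sample means and $\pi$-means in this class is at most
$$1/64+C\sqrt{\Delta/(\gamma^2m)}\le1/32,$$
provided that the constant defining $m$ is large enough. The two functions $\psi$ vanish on $Q$, and their sum is $1$ outside $Q^\gamma$. The lemma follows. ∎

**Lemma 12.** *Let $Q,\gamma$ be as in Lemma 11, let $U\subset\{1,\dots,n\}$, and let $0<M\le n$. Put $B=\{i\in U:X_i\in Q\}$ and $B^+=\{i\in U:X_i\in Q^\gamma\}$. There is a message $J\subset U$ such that*
$$I(X;J)\le\frac{C\Delta}{\gamma^2}\log\frac{en}M,\qquad\mathbb E|B\setminus J|\le M+\tfrac14\mathbb E|B^+|,\qquad\mathbb E\sum_{i\in J}(1+X_i^2)\le C\,\mathbb E|B^+|.$$

*Proof.* If $|B|<M$, let $A$ be a stop symbol and put $J_0=J=\emptyset$. Otherwise let $A$ consist of $m$ independent uniform samples from $B$, with $m$ as in Lemma 11. Compare the conditional law of $A$ with the law that gives mass $1/2$ to the stop symbol and spreads the rest uniformly over $\{1,\dots,n\}^m$. This gives $I(X;A)\le\log2+m\log(n/M)$.

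Let $\bar x=\mathbb E[X\mid A]$, and let $X'$ be a fresh sample from the posterior given $A$. Suppose that $A$ is not the stop symbol. Both vectors then lie in the convex set $\{y\in K:y_a\in Q\text{ for all }a\in A\}$. Put
$$J_0=\{i\in U:\ \bar x_i\in Q^\gamma,\ X'_i\in Q^\gamma\}.$$
Lemma 11, applied conditionally on $X$, gives $\mathbb E|B\setminus J_0|\le M+\frac18\mathbb E|B|$. Since $X'$ has the law of $X$, we also have $\mathbb E|J_0|\le\mathbb E|B^+|$.

Conditionally on $(A,X')$, each $X_i$ with $i\in J_0$ has mean $\bar x_i\le4$. Apply Lemma 10 to the conditional law of $(X_i/4)_{i\in J_0}$, and set $J=\{i\in J_0:u_i\le24\}$. Markov's inequality gives $\mathbb E|J_0\setminus J|\le\frac18\mathbb E|J_0|$, and Lemma 10 gives $\mathbb E\sum_{i\in J}X_i^2\le C\,\mathbb E|J_0|$.

Finally, $I(X;X'\mid A)=0$, so $I(X;J)\le I(X;A)+\Delta$. ∎

*Proof of Proposition 8.* We first show that every set-valued message $J$ satisfies
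$$\mathbb E\sum_{i\in J}g_ih(X_i)\le\Big(\Delta\,\mathbb E\sum_{i\in J}X_i^2\Big)^{1/2}+\big(2I(X;J)\,\mathbb E|J|\big)^{1/2}.\tag{4}$$
The argument follows the selection-bias bound of Russo and Zou [14]. For a fixed set $T$ and $\lambda>0$, let
$$Z_T=\max_{y\in\operatorname{supp}X}\sum_{i\in T}\big(g_ih(y_i)-\lambda y_i^2\big).$$
The Sudakov–Fernique inequality holds for Gaussian processes with equal, possibly nonzero, means [4]. It allows us to replace $h(y_i)$ by $y_i$, so $z_T:=\mathbb EZ_T\le\Delta/(4\lambda)$. Also, $Z_T$ is $\sqrt{|T|}$-Lipschitz in $g$, so for $\theta>0$,
$$\mathbb E\exp\big(\theta(Z_T-z_T)-\theta^2|T|/2\big)\le1.$$
The variational formula for relative entropy, followed by data processing, gives
$$\theta\,\mathbb E(Z_J-z_J)-\theta^2\,\mathbb E|J|/2\le I(g;J)\le I(X;J).$$
The left side of (4) is at most $\mathbb EZ_J+\lambda\,\mathbb E\sum_{i\in J}X_i^2$. Optimizing over $\theta$ and $\lambda$ proves (4).

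Now put $Q_l=Q^{1/(4l+4)}$ and $U_0=\{1,\dots,n\}$. In round $l\ge1$, condition on $J_1,\dots,J_{l-1}$ and apply Lemma 12 to the set $U_{l-1}$ and the interval $Q_l$, with
$$\gamma=\frac1{4l(l+1)},\qquad M=2^{-l-1}pn.$$
Note that $Q_l^\gamma=Q_{l-1}$. Call the resulting message $J_l$, and put $U_l=U_{l-1}\setminus J_l$.

The numbers $e_l=\mathbb E|\{i\in U_l:X_i\in Q_l\}|$ satisfy $e_0\le pn$ and $e_l\le2^{-l-1}pn+e_{l-1}/4$. Hence $e_l\le2^{-l}pn$. Lemma 12 and the chain rule give
$$\mathbb E\sum_{i\in J_l}(1+X_i^2)\le C2^{-l}pn,\qquad I(X;J_l)\le C\Delta\,l^6\log(e/p).$$
By (4), the set $J_l$ contributes at most $Cl^32^{-l/2}\sqrt{\Delta np\log(e/p)}$, which is summable in $l$. The coordinates left in $U_l$ contribute at most $\sqrt{ne_l}$, which tends to zero. ∎

**Corollary 13.** *With $q=\frac1n\sum_i\mathbb Ee^{-X_i}$, every coupling of $X$ and $g$ satisfies*
$$\mathbb E\sum_ig_ie^{-X_i}\le C\sqrt{\Delta nq\log(e/q)}.$$
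*In particular, $\mathbb E\sup_{y\in K}\big|\sum_ig_ie^{-y_i}\big|\le C\sqrt{\Delta n}$.*

*Proof.* We have $e^{-t}=\int_0^\infty(1-t/a)_+\,ae^{-a}\,da$. Apply Proposition 8 to $X/a$, with $h(t)=(1-t)_+$ and $p=\min(1,e^{5a/4}q)$. Since $\int_0^\infty ae^{-3a/8}da<\infty$, the first claim follows.

For the second, take $X$ to be a maximizer over a finite subset of $K$. Symmetry of $g$ and comparison with $y=0$ then account for the absolute value. ∎

### A.2. Proof of Theorem 4: upper bound

If $\hat S$ contains only the constant semicharacter, both $\mathcal E_s$ and $D_s$ vanish. Otherwise $v=\min(b(S),s)\ge1$. By symmetrization and comparison with $x=0$, it suffices to show, for fixed $\rho_1,\dots,\rho_s$, that
$$\mathbb E\sup_x\sum_ig_i\rho_i(x)\le C\sqrt{D_ss}.\tag{5}$$

Let $B(x)=\{i:\rho_i(x)\ne0\}$. These sets are closed under intersection, because $B(x+z)=B(x)\cap B(z)$. Their VC dimension is at most $v$. Indeed, if $T$ is shattered, choose $x_j$ with $B(x_j)\cap T=T\setminus\{j\}$, and use the semicharacters $\mathbf 1[\rho_i\ne0]$ in Definition 3.

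We approximate these sets from inside, as in the closure algorithm of learning theory. The differences $B(x)\setminus B(z)$ have VC dimension $O(v)$. By the $\epsilon$-net theorem there are sets $R_1\subset R_2\subset\cdots$ with $|R_l|\le Cvl2^l$ such that $R_l$ meets every difference of size at least $2^{-l}s$.

Let $B_l(x)$ be the smallest set of the form $B(z)$ that contains $B(x)\cap R_l$, and let $B_0(x)=\emptyset$. The sets $B_l(x)$ increase to $B(x)$, and $|B(x)\setminus B_l(x)|\le2^{-l}s$. Thus $B(x)$ is partitioned by the sets $J_l(x)=B_l(x)\setminus B_{l-1}(x)$, whose sizes are at most $2^{1-l}s$. By Sauer's lemma, $J_l(x)$ takes at most $e^{Cvl}$ values.

Fix a set $J$. As $x$ ranges over the elements with $J\subset B(x)$, the vectors $(\operatorname{sgn}\rho_i(x))_{i\in J}$ form a subgroup of $\{\pm1\}^J$. If its order is $2^r$, row reduction over $\mathbb F_2$ gives $r$ indices and $r$ elements that satisfy Definition 3 with the semicharacters $\operatorname{sgn}\rho_i$. So $r\le v$.

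At level $l$ there are therefore at most $e^{Cvl}$ pairs consisting of a set $J$ and a sign vector $\zeta$. For each pair, consider the supremum of $\sum_{i\in J}g_i\zeta_ie^{-y_i}$ over the shadow of $(\rho_i)_{i\in J}$. It is $\sqrt{|J|}$-Lipschitz in $g$, and by Corollary 13 its mean is at most $C\sqrt{D_s|J|}$. By Gaussian concentration, the expected maximum over the pairs is at most $C\sqrt{D_s\,l\,2^{-l}s}$. Summing over $l$ proves (5). ∎

### A.3. Proof of Theorem 4: lower bound

**Breadth.** Let $v=\min(b(S),s)\ge1$, and take $\rho_i,x_i$ for $i\le v$ as in Definition 3. After replacing $x_i$ by a multiple, we may assume that $\rho_i(x_i)\le1/2$. Let $\mu$ give mass $1/(2v)$ to each $\rho_i$ and mass $1/2$ to the constant semicharacter.

Let $N_i$ count the draws of $\rho_i$. At the sum of those $x_i$ with $N_i>s/(2v)$, the error is at least $\frac1{2s}\sum_i(N_i-\mathbb EN_i)_+$. Each $N_i$ has variance $V\ge s/(4v)\ge1/4$ and fourth central moment at most $3V^2+V\le7V^2$. Hölder's inequality gives $\mathbb E|N_i-\mathbb EN_i|\ge\sqrt{V/7}$. Therefore
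$$\mathcal E_s(S)\ge c\sqrt{v/s}.\tag{6}$$

**Shadows.** By (6), we may assume that $\delta_s$ exceeds a large absolute constant. Choose $\rho_1,\dots,\rho_s$ whose shadow $K$ has $\delta:=\delta(K)\ge\delta_s/2$. Then $\Delta(K)\le2\delta$.

*Step 1: a random vector with bounded fourth moments.* Let $m_i=\mathbb E(\Pi_Kg)_i^2$, so that $\sum_im_i=\delta$. The vector $X=(\mathcal T\Pi_K)(g)$ lies in $K$ and satisfies
$$\|X_i\|_{L_4}^2\le m_i,\qquad\mathbb E\langle g,X\rangle=\delta/\sqrt3.$$
Repeat coordinate $i$ exactly $n_i=1+\lfloor sm_i/\delta\rfloor$ times, and multiply each copy by $\sqrt{s/(\delta n_i)}$. This maps $K$ to a cone $K'\subset\mathbb R^n_+$ with $s\le n\le2s$, and maps $X$ to a vector $Y$ with $\|Y_j\|_{L_4}\le1$.

Let $g'$ be standard Gaussian in $\mathbb R^n$, and realize $g_i$ as $n_i^{-1/2}$ times the sum of the corresponding coordinates of $g'$. Then $\mathbb E\langle g',Y\rangle=\sqrt{s\delta/3}$. Replace $Y$ by its conditional expectation on a sufficiently fine finite partition. It is now finitely supported in $K'$, and
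$$\|Y_j\|_{L_4}\le1,\qquad\mathbb E\langle g',Y\rangle\ge\tfrac12\sqrt{s\delta}.$$

*Step 2: passing to exponentials.* For $L\ge1$, put $r(t)=t-L(1-e^{-t/L})$. Then $r(0)=0$ and $0\le r'(t)\le\sqrt{t/L}$. Decompose $r$ using the piecewise linear partition of unity with nodes $1,2,4,\dots$, whose first member equals $1$ on $[0,1]$. This gives
$$r(t)=CL^{-1/2}\sum_{l\ge0}2^{3l/2}h_l(2^{-l}t).$$
Each $h_l$ is $1$-Lipschitz and bounded by $1$. It is supported in $[0,2]$ for $l=0$ and in $[1/2,2]$ for $l\ge1$.

By the fourth moment bound, Proposition 8 applies to $h_l$ and $2^{-l}Y$ with $p=\min(1,2^{8-4l})$. Therefore
$$\mathbb E\sum_jg'_jr(Y_j)\le CL^{-1/2}\sqrt{s\delta}\,\sum_{l\ge0}2^{-l/2}\sqrt{l+1}\le\tfrac14\sqrt{s\delta}$$
for a suitable absolute constant $L$. Let $\mathcal Y\subset K'$ be the support of $Y/L$. Subtracting this from Step 1 and using the symmetry of $g'$, we obtain
$$\mathbb E\max_{y\in\mathcal Y}\sum_jg'_je^{-y_j}\ge c\sqrt{s\delta}.\tag{7}$$

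*Step 3: realization in $S$.* The cone $K'$ is the shadow of $n$ semicharacters $\rho'_j$, each a positive power of some $|\rho_i|$. After a small perturbation, which preserves (7) with a smaller $c$, each $y\in\mathcal Y$ is a nonnegative rational combination of the generators in Definition 2. Let $M$ be a common denominator. Then there are $x_y\in S$ with $e^{-y_j}=\rho'_j(x_y)^{1/M}$ for all $j$. Let $\mu$ be the law of the semicharacter $(\rho'_j)^{1/M}$, with $j$ uniform on $[n]=\{1,\dots,n\}$.

*Step 4: passing to independent samples.* For $T\subset[n]$, put
$$R(T)=\mathbb E\max_{y\in\mathcal Y}\Big|\sum_{j\in T}\sigma_je^{-y_j}\Big|.$$
This is nondecreasing in $T$, and $R(T)\le C\sqrt{\delta|T|}$ by Corollary 13. Write $g'_j=\sigma_j\int_0^\infty\mathbf 1[|g'_j|>t]\,dt$. For every $t_0>0$, the left side of (7) is then at most
$$t_0R([n])+C\sqrt{s\delta}\int_{t_0}^\infty e^{-t^2/4}dt.$$
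Taking $t_0$ to be a large constant gives $R([n])\ge c\sqrt{s\delta}$.

In $s$ uniform draws from $[n]$, every index appears with the same probability, which is at least $1-e^{-1/2}$. Discarding repetitions and applying Jensen's inequality shows that the expected Rademacher average of the sample is at least $(1-e^{-1/2})R([n])$. By the reverse symmetrization inequality, it is at most $2s\,\mathcal E_s(S)+\sqrt s$. Since $\delta$ is large, $\mathcal E_s(S)\ge c\sqrt{\delta/s}$. ∎

### A.4. Proof of Lemma 6

We use the following standard properties of a $\nu$-barrier [10]. At an interior point $x$:

- the Hessian $H=\nabla^2F(x)$ is positive definite;
- $-\nabla F(x)\in\Gamma^*$ and $\langle\nabla F(x),x\rangle=-\nu$;
- $\{x+u:u^THu\le1\}\subset\Gamma$.

The last property implies that $w^TH^{-1}w\le\langle w,x\rangle^2$ for $w\in\Gamma^*$. Local norms are used in a similar way in online learning [1].

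First suppose that some row of $W$ lies in the interior of $\Gamma^*$. Then $\frac12|Wx-g|^2+2F(x)$ has a unique minimizer $x(g)$, which is a $C^1$ function of $g$. With $y=Wx(g)$, stationarity reads
$$W^T(g-y)=2\nabla F(x(g)).\tag{8}$$
Pairing (8) with $x(g)$ gives $|y|^2=2\nu+\langle g,y\rangle$.

Differentiating (8) shows that the Jacobian of $g\mapsto y$ is $W(W^TW+2H)^{-1}W^T$. Its operator norm is at most $1$, so $\mathbb E|y|^2<\infty$. Its trace is at most $\frac12\sum_iw_i^TH^{-1}w_i\le\frac12|y|^2$, where the $w_i$ are the rows of $W$. Gaussian integration by parts gives $\mathbb E\langle g,y\rangle\le\frac12\mathbb E|y|^2$. Hence $\mathbb E|y|^2\le4\nu$.

By (8), every $z\in W\Gamma$ satisfies $\langle g-y,z\rangle\le0$. So
$$2\langle g,z\rangle-|z|^2\le2\langle y,z\rangle-|z|^2\le|y|^2,$$
and $\delta(W\Gamma)\le4\nu$.

For general $W$, append a row $tw_0$ with $w_0$ in the interior of $\Gamma^*$. Let $t\downarrow0$ and apply Fatou's lemma to the supremum formula for $\delta$. ∎

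### A.5. Proof of Theorem 5

Let $W$ have the sampled vectors $w_i$ as its rows. Nonnegative multiples of these rows remain in $\Gamma^*$, so $\Delta(W\Gamma)\le4\nu$ by Lemma 6. Symmetrization and Corollary 13 prove (a). The proof of (6), with $\rho_i=e^{-\langle\cdot,w_i\rangle}$, proves (c).

For (b), consider the functions $f(w)=e^{-t-\langle x,w\rangle}$ with $t\ge0$ and $x\in\Gamma$. They correspond to the cone $\Gamma\times\mathbb R_+$, which has a $(\nu+1)$-barrier. Let $\mu_s$ be the empirical measure, and put
$$Z_\pm=\sup_f\Big[\pm(\mu_sf-\mu f)-\frac\epsilon3(\mu_sf+\mu f)\Big].$$
Letting $t\to\infty$ shows that $Z_\pm\ge0$. Symmetrize with an independent second sample. Then, conditionally on the $w_i$, apply the first bound of Corollary 13 to a maximizer over any finite subclass. This gives
$$\mathbb EZ_\pm\le\frac2s\,\mathbb E\sup_f\sum_i\Big(\sqrt{\pi/2}\;g_i-\frac\epsilon3\Big)f(w_i)\le2\sup_{0<q\le1}\Big[C\sqrt{\frac{\nu q\log(e/q)}s}-\frac{\epsilon q}3\Big].$$
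Under the assumption on $s$, with a large enough constant, the bracket is nonpositive for $q\ge p$ and at most $\epsilon p/120$ for $q\le p$.

By Markov's inequality, with probability at least $0.9$ both $Z_+$ and $Z_-$ are at most $\epsilon p/3$. On this event $|\hat k-k|\le\frac\epsilon3(\hat k+k+p)$ everywhere. Substituting $\hat k\le k+|\hat k-k|$ proves (b). ∎

### A.6. Proof of Theorem 7

We follow the submultiplicativity strategy that Pisier [11] used for Banach spaces, and first prove
$$\delta_{st}\le1+C\delta_s\,(\delta_t+\log2s).\tag{9}$$
Let $K$ be a shadow in $\mathbb R^{st}_+$, and split vectors into $s$ blocks of length $t$. The projection $K_j$ of $K$ onto block $j$ has $\delta(K_j)\le\delta_t$.

Fix $g=(g_1,\dots,g_s)$ and put $P_j=\Pi_{K_j}g_j+\Pi_{K_j}(-g_j)$. Both summands have nonnegative entries, so $|\langle g_j,y_j\rangle|\le\langle P_j,y_j\rangle$ for $y\in K$. Hence the linear forms $a_j^\pm(y)=\langle P_j\pm g_j,y_j\rangle$ satisfy $0\le a_j^\pm(y)\le2|P_j||y_j|$ on $K$.

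Each of these forms defines a semicharacter. Its value at $x$ is $e^{-a_j^\pm(y)}$ if $x$ gives the generator $y$ in Definition 2, and $0$ if one of the original semicharacters vanishes at $x$. So $a^+(K)$ and $a^-(K)$ each lie in a shadow of $s$ semicharacters.

Now $\langle g_j,y_j\rangle=\frac12(a_j^+(y)-a_j^-(y))$. Inserting independent signs and averaging over them first, we get
$$\mathbb E|\Pi_Kg|=\mathbb E\sup_{y\in K,\,|y|\le1}\sum_j\sigma_j\langle g_j,y_j\rangle\le C\sqrt{\delta_s}\;\mathbb E\max_j|P_j|\le C\sqrt{\delta_s(\delta_t+\log2s)}.$$
The last step uses Gaussian concentration. The Gaussian Poincaré inequality gives $\delta(K)\le1+(\mathbb E|\Pi_Kg|)^2$, and (9) follows.

Fix a small absolute constant $\theta\le1/4$. We may assume that $b(S)\ge1$, since otherwise $\mathcal E_s=0$.

*Case 1: $D_r\le\theta r$ for some $r$.* Then $r\ge4$ and $b(S)<r$. By (9), $\delta_{rt}\le(r/2)\delta_t+O_r(1)$ for all $t$, so $\delta_{r^l}=O_r((r/2)^l)$. Monotonicity gives $D_s/s=O_r(s^{-1/\log_2r})$, and Theorem 4 yields (i).

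*Case 2: $D_s>\theta s$ for all $s$.* Theorem 4 gives $\mathcal E_s\ge c_1$ for an absolute $c_1\in(0,1]$. By symmetrization, for every $s$ there are $\rho_1,\dots,\rho_s$ with
$$\mathbb E\sup_x\Big|\sum_i\sigma_i\rho_i(x)\Big|\ge c_1s/3.$$
Take a maximal $(c_1/6)$-separated subset of the vectors $s^{-1/2}(\rho_i(x))_i$, and let $M$ be its size. It is also a net, so $c_1/3\le c_1/6+\sqrt{2\log(2M)/s}$. Hence $2M\ge e^{cs}$.

Suppose that $\Psi:S\to\mathbb R^m$ approximates the kernel $s^{-1}\sum_i\rho_i(x)\rho_i(z)$ within $c_0=c_1^2/288$. Squared distances change by at most $4c_0$. The images of the $M$ chosen points therefore have squared distances at least $c_1^2/72$ and squared norms at most $2$. Comparing volumes gives $M\le C^m$, which fails for large $s$. This proves (ii). ∎

## References

[1] J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

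[2] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

[3] C. Berg, J. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[4] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

[5] M. Cuturi, K. Fukumizu, and J.-P. Vert. Semigroup kernels on measures. *JMLR*, 2005.

[6] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

[7] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[9] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

[10] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994. See also [13].

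[11] G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris*, 1973.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[13] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.

[14] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[15] J. Saunderson. Sparsification of sums with respect to convex cones. arXiv:2512.21812, 2025.

[16] B. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. In *NIPS*, 2015.

[17] J. Yang, V. Sindhwani, Q. Fan, H. Avron, and M. Mahoney. Random Laplace feature maps for semigroup kernels on histograms. In *CVPR*, 2014.
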